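# Absolute versus relative regret in total flow-time scheduling with few uncertain jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sequencing $n$ jobs on one machine to minimize the total flow time, when $d$ of the processing times are known only to lie in given intervals. The minmax absolute regret and minmax relative regret versions are known to be solvable by examining $O(n^d)$ sequences. We solve the absolute regret version in $O(4^dn^3)$ time. Up to polynomial factors, we solve the relative regret version in time $(2\lceil z^*\rceil+2)^d$, where $z^*\le d+1$ is the optimal worst-case ratio, and also in time $2^{O(n)}$. The dependence on $d$ cannot be reduced to $2^{o(d\log d)}$ unless a linear equation in $\nu$ unknowns, ranging over a given set of integers in $[0,\nu^{1/20}]$, can be solved in time $2^{o(\nu\log\nu)}$. For $d\le\log_2 n$ the absolute regret version is polynomially solvable, whereas a polynomial algorithm for the relative regret version would decide 3-SAT with $\gamma$ clauses in time $2^{O(\gamma\log\log\gamma/\log\gamma)}$.

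*Keywords:* Minmax regret optimization; Interval data; Scheduling; Parameterized complexity; Latin squares

## 1. Introduction

In *minmax regret* optimization with interval data, a solution is judged by comparing it with the optimum under every possible realization of the data. The comparison may be a difference (*absolute regret*) or a ratio (*relative regret*). One way to cope with the NP-hardness of these problems is to assume that only a small number $d$ of the parameters are uncertain.

For polynomially solvable subset-type problems, $2^d$ candidate solutions suffice under either criterion [1,2], so logarithmically many uncertain parameters do no harm. For total flow-time scheduling, Averbakh [1, Section 4.3] obtained only $O(n^d)$ candidates. He also reduced the absolute regret version to the relative regret version, at the cost of one additional job. We ask whether the logarithmic result holds for scheduling, and whether the two criteria are equally hard as functions of $d$. We prove the logarithmic result for absolute regret, and show by reductions that relative regret meets an obstacle which absolute regret does not.

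The scheduling problem was introduced by Daniels and Kouvelis [5], who gave a branch-and-bound algorithm. For absolute regret, it is NP-hard [10], has a mixed-integer formulation [13], and has a 2-approximation algorithm [9]; parallel machines are treated in [6]. We know of no earlier exact algorithm, for either criterion, with a bound of the form $g(d)$ or $2^{O(n)}$ times a polynomial. The parameter $d$ was recently used in [7] for the number of tardy jobs under budgeted uncertainty.

Lower bounds with a logarithmic factor in the exponent are usually derived from the Exponential Time Hypothesis (ETH) [8]; see [4,12]. A recent preprint [14], which we have not checked, announces a refutation of the counting version of ETH, and this would refute ETH as well. We therefore state our hardness results as reductions, which hold unconditionally. The main one starts from a generalized subset sum problem rather than from satisfiability.

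In Section 2, we fix the notation.

In Section 3, we develop the algorithms. In Section 3.1, we characterize worst-case scenarios by thresholds on the positions of the uncertain jobs. In Section 3.2, we show that both versions are fixed-parameter tractable in $d$. In Section 3.3, we obtain the bound $2^{O(n)}$. In Section 3.4, we show that a $2^{o(d)}$ bound for absolute regret would give a subexponential algorithm for Subset Sum.

In Section 4, we prove the hardness result for relative regret. In Section 4.1, we reduce generalized subset sum to a problem about Latin squares. In Sections 4.2 and 4.3, we encode that problem in a schedule. In Section 4.4, we derive the consequences.

Section 5 discusses the limits of the results.

## 2. Preliminaries

Job $j$ has an uncertainty interval $I_j=[w_j^-,w_j^+]$ of length $\Delta_j$, with positive integer endpoints not exceeding $W$. Rational endpoints can be scaled to integers. A job is *uncertain* if $\Delta_j>0$ and *certain* otherwise; $d$ is the number of uncertain jobs. A *scenario* $s$ assigns a value $w_j^s\in I_j$ to each job. It is *extreme* if every uncertain job is either *long* ($w_j^s=w_j^+$) or *short* ($w_j^s=w_j^-$).

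We identify a permutation $X$ with the vector of its *positions* $x_j$, **counted from the end of the schedule**. The total flow time is
$$F(s,X)=\sum_j x_jw_j^s,$$
and we use this formula for arbitrary vectors $X$ as well. Let $N_s(t)=|\{j:w_j^s>t\}|$ and $\phi(N)=N(N+1)/2$. Processing shorter jobs first is optimal, so the optimal flow time is
$$F^*(s)=\int_0^\infty\phi(N_s(t))\,dt .$$

Following [1], we consider three problems.

**Problem ABSROB:** $\min_X\max_s\,(F(s,X)-F^*(s))$.

**Problem RELROB:** $z^*=\min_X\max_s F(s,X)/F^*(s)$.

**Problem ROBRELAX($\mu$):** $\min_X G(X)$, where $\mu\ge1$, $G(X)=\max_s f(s,X)$, and $f(s,X)=F(s,X)-\mu F^*(s)$.

Problem ABSROB is Problem ROBRELAX(1). Also, $G(X)\le0$ exactly when the worst-case ratio of $X$ is at most $\mu$. The maxima are attained at extreme scenarios, and $G(X)$ can be computed in $O(n^3)$ time by solving one assignment problem [1, Section 4.1].

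Explicit time bounds count arithmetic operations. The notation $O^*(\cdot)$ suppresses factors polynomial in the input length, and $[a:b]$ denotes the set of integers from $a$ to $b$.

## 3. Algorithms

### 3.1. Structure of worst-case scenarios

Call a piecewise constant function $K$ *compatible* with $s$ if $N_s\le K\le N_s+1$. The *threshold* of an uncertain job $j$ is
$$\tau_j(K)=\frac{\mu}{\Delta_j}\int_{I_j}K(t)\,dt .$$

**Lemma 1.** *If $K$ is compatible with $s$, then for every scenario $\sigma$ and every vector $X$,*
$$f(\sigma,X)-f(s,X)=\sum_j\int_{w_j^s}^{w_j^\sigma}(x_j-\mu K(t))\,dt-\mu\int_0^\infty\rho(t)\,dt,$$
*where $0\le\rho\le(N_\sigma-N_s)^2$. Moreover, $\rho=0$ wherever $N_\sigma=K=N_s+1$.*

**Proof.** Put $\delta=N_\sigma-N_s$ and $\rho=\phi(N_\sigma)-\phi(N_s)-K\delta$. The identity holds because $\int K\delta=\sum_j\int_{w_j^s}^{w_j^\sigma}K$. We have $\rho=\delta(\delta+1)/2-(K-N_s)\delta$. This lies between $\delta(\delta-1)/2$ and $\delta(\delta+1)/2$, and $\delta$ is an integer. □

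**Lemma 2.** *An extreme scenario $s$ satisfies $f(s,X)=G(X)$ if and only if there is a function $K$ compatible with $s$ such that*
$$x_j\ge\tau_j(K)\ \text{ for all long } j,\qquad x_j\le\tau_j(K)\ \text{ for all short } j.\tag{1}$$

**Proof.** Sufficiency follows from Lemma 1 applied to extreme scenarios $\sigma$. For necessity we use the standard negative cycle argument of network flows.

The point 0 and the endpoints of the intervals divide the line into *segments*. Take these points as the nodes of a digraph. A segment of length $\ell$ on which $N_s=N$ gives a rightward arc of length $\mu(N+1)\ell$ and a leftward arc of length $-\mu N\ell$. An uncertain job $j$ gives an arc from $\bar w_j$, the endpoint of $I_j$ other than $w_j^s$, to $w_j^s$. Its length is $x_j(w_j^s-\bar w_j)$.

Suppose that there is a simple cycle of negative length. It cannot use both arcs of one segment. Obtain $\sigma$ from $s$ by moving every job on the cycle to its other endpoint. The cycle crosses each segment equally often in both directions. Hence $N_\sigma-N_s$ equals $1$ on a segment whose rightward arc is used, $-1$ on a segment whose leftward arc is used, and $0$ elsewhere. Thus the segment arcs have total length $\mu(F^*(\sigma)-F^*(s))$, while the job arcs have total length $F(s,X)-F(\sigma,X)$. It follows that $f(\sigma,X)>f(s,X)$, a contradiction.

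So there is a potential $H$ that increases along each arc by at most the length of the arc. Interpolate $H$ linearly, and let $K$ be its slope divided by $\mu$. The segment arcs give compatibility, and the job arcs give (1). □

**Lemma 3.** *Let $X^*$ be optimal for Problem ROBRELAX($\mu$), and let $s$ and $K$ be as in Lemma 2 for $X^*$. Then every permutation that minimizes $F(s,X)$ subject to (1) is also optimal.*

**Proof.** For such a permutation $X$, Lemma 2 gives $G(X)=f(s,X)\le f(s,X^*)=G(X^*)$. □

### 3.2. The case of a small number of uncertain jobs

Constraints (1) depend only on $\lceil\tau_j\rceil$ for long jobs and $\lfloor\tau_j\rfloor$ for short jobs. Given $s$ and these integers, the minimization in Lemma 3 is an assignment problem.

Given $s$, compatibility confines $\tau_j$ to a known interval of length $\mu$. Its rounded value therefore has at most $\lceil\mu\rceil+1$ possibilities. Enumerate the $2^d$ extreme scenarios and all these possibilities, solve the assignment problems that are feasible, and keep the solution with the smallest $G(X)$. We obtain

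**Theorem 1.** *Problem ROBRELAX($\mu$) can be solved in $O((2\lceil\mu\rceil+2)^dn^3)$ time. In particular, Problem ABSROB can be solved in $O(4^dn^3)$ time, which is polynomial if $d=O(\log n)$.*

**Theorem 2.** *We have $z^*\le d+1$, and Problem RELROB can be solved in $O^*((2\lceil z^*\rceil+2)^d)$ time.*

**Proof.** Sequence the jobs by nondecreasing $w_j^+$. The absolute regret under $s$ is the sum of $\max\{0,w_i^s-w_j^s\}$ over the pairs in which $i$ precedes $j$. A term vanishes if $j$ is certain. So the regret is at most $d\sum_iw_i^s\le dF^*(s)$, and $z^*\le d+1$.

Find $\lceil z^*\rceil$ by applying Theorem 1 with $\mu=1,2,\dots$, and then bisect on $\mu$. Worst-case ratios are fractions with denominators at most $n^2W$. Once $0\le\mu-z^*<(n^2W)^{-2}$, any $X$ with $G(X)\le0$ is therefore optimal. □

Thus Problem RELROB is polynomially solvable if $d=O(\log n/\log\log n)$. It is also polynomially solvable if $d=O(\log n)$ and the ratios $w_j^+/w_j^-$ are bounded, since $z^*\le\max_jw_j^+/w_j^-$.

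### 3.3. A single-exponential bound in the number of jobs

**Theorem 3.** *Problem RELROB can be solved in $O^*(2^{O(n)})$ time.*

**Proof.** By bisection, it suffices to solve Problem ROBRELAX($\mu$) within this bound, uniformly in $\mu$. Take $s$ and $K$ as in Lemma 3. Call the interval $\{t:N_s(t)=k\}$ *step* $k$.

No value $w_j^s$ lies in the interior of a step. Hence raising the potential $H=\mu\int K$ in the interior of a step preserves (1). We may therefore assume that $K=1$ on step 0, and that on each nonempty step $k\ge1$, $K$ equals $k+1$ to the left of some point $b_k$ and $k$ to its right.

Guess $s$ and the segments containing the points $b_k$. There are at most $2n$ segments, so the latter guess has at most $4^n$ outcomes. Divide the segment containing $b_k$ into $\lceil n/k\rceil$ equal parts, and guess the part containing $b_k$. This has at most $\prod_k(2n/k)\le(2e)^n$ outcomes.

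Moving $b_k$ to an end of its part changes the integral over a segment of length $\ell$ by at most $k\ell/n$. This is at most $1/n$ of the integral of $K$ over that segment. Since $I_j$ is a union of segments, we know $\tau_j$ with relative error at most $1/n$, and hence $\min\{\tau_j,n\}$ with absolute error at most 1. Replacing $\tau_j$ by $\min\{\tau_j,n\}$ does not change (1). Three further possibilities per uncertain job therefore suffice to apply Lemma 3. □

### 3.4. A lower bound for the absolute regret

The next reduction gives a parameterized form of the NP-hardness result of [10]. Its two-scenario argument is used again in Section 4.

**Theorem 4.** *Subset Sum with $k$ items reduces in polynomial time to Problem ABSROB with $d=k+2$ and $n=4k+2$.*

**Proof.** Let $a_1,\dots,a_k$ and the target $b$ be positive integers. Place intervals $I_0,I_1,\dots,I_k$ side by side, from right to left, with
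$$\Delta_i=4a_i\quad(i\ge1),\qquad \Delta_0=4b+4\sum_{i\ge1}(4i-3)a_i .$$
Let $I_*$ be their union. For each $i\ge1$, add one certain job at the midpoint of $I_i$ and two at the midpoint of its left half.

In scenario $s$, job $*$ is short and the other uncertain jobs are long; $s'$ is the opposite scenario. They have the same multiset of processing times, and their average is the midpoint scenario $\bar s$. Hence
$$G(X)\ge\tfrac12\big(f(s,X)+f(s',X)\big)\ge V:=F^*(\bar s)-F^*(s).$$

If $G(X)=V$, then $X$ is optimal for $\bar s$. So $x_0=1$, $x_*=2$ and $x_i=4i-1+\varepsilon_i$ with $\varepsilon_i\in\{0,1\}$. Also $F(s,X)=F(s',X)$, which simplifies to $\sum a_i\varepsilon_i=b$.

Conversely, take a permutation with these properties. Let $K=N_s=1$ on $I_0$ and $K=N_s+\varepsilon_i$ on $I_i$. The average of $N_s$ on $I_i$ is $4i-1$, so $\tau_j(K)=x_j$ for all uncertain jobs, including $*$. By Lemma 2, $G(X)=f(s,X)=V$. □

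## 4. Complexity of the relative regret problem

We start from the following form of the generalized subset sum problem (see, e.g., [3]).

**Problem SUM:** Given integers $c_0,\dots,c_\nu$ and a nonempty set $D\subseteq[0:\lfloor\nu^{1/20}\rfloor]$, decide whether $\sum_{i=1}^\nu c_iz_i=c_0$ for some $z\in D^\nu$.

Meeting in the middle takes about $|D|^{\nu/2}$ steps. We know of no algorithm for arbitrary $D$ with running time $O^*(2^{o(\nu\log\nu)})$.

**Theorem 5.** *Given an instance of Problem SUM, one can construct in $O^*(2^{O(\nu)})$ time an integer $\mu$ and $2^{O(\nu)}$ instances of Problem RELROB, each of polynomial size and with $d=O(\nu)$, such that the answer is "yes" if and only if $z^*\le\mu$ in at least one of them. The same holds with instances that satisfy $d\le\log_2n$ and have size $O^*(2^{O(\nu)})$.*

The proof occupies Sections 4.1–4.3. We assume that $\nu$ is sufficiently large. We use the fact that several linear equations in bounded integer unknowns can be merged into one, by adding them with weights equal to the powers of a large integer.

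### 4.1. An equation in Latin squares

Let $m$ be odd. Our Latin squares have order $m$ and symbols $[-\frac{m-1}2:\frac{m-1}2]$, so each row and each column sums to zero. A *cell* $e=(g,a,b)$ is the place in row $a$ and column $b$ of square $g$.

**Problem LATIN:** Given $m$ and $R$ such that $M=Rm^2$ satisfies $m^{13}\le M\le m^{20}$, and rational numbers $\alpha_0$ and $\alpha_e$, decide whether there are $R$ Latin squares whose entries $k_e$ satisfy $\sum_e\alpha_ek_e=\alpha_0$.

**Lemma 4.** *An instance of Problem SUM can be transformed in $O^*(2^{O(\nu)})$ time into $2^{O(\nu)}$ instances of Problem LATIN, each of polynomial size and with $M=\Theta(\nu)$, such that it is solvable if and only if one of them is.*

**Proof.** Let $r=\lfloor\nu^{1/20}\rfloor$ and $m=4r+1$. Split the unknowns into batches of size $2r+1$, adding unknowns with zero coefficients if necessary. For each batch, guess the sorted list $a_1\le\dots\le a_{2r+1}$ of its values in $D$. There are at most $2^m$ possibilities per batch.

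We claim that a vector $z$ is a rearrangement of $a$ if and only if there is a vector $\pi$ such that, for $c=0,1,2$, the vector $(\pi_i+cz_i)_i$ is a rearrangement of $(i+ca_i)_i$. Necessity is clear. For sufficiency, the polynomials $\sum(\pi_i+cz_i)^2$ and $\sum(i+ca_i)^2$ in $c$ agree at three points, so they coincide. Hence
$$\sum\pi_i(\pi_i+z_i)=\sum i(i+a_i).$$
The sequences $(i)$ and $(i+a_i)$ are strictly increasing, so the equality case of the rearrangement inequality gives $z_i=a_{\pi_i}$.

Each sequence $(i+ca_i)$ consists of distinct elements of $[1:m]$. Its rearrangements are thus the initial parts of the permutations $\pi^c$ of $[1:m]$ whose last $2r$ entries are suitably fixed. Impose $\pi_i^0+\pi_i^2=2\pi_i^1$ and substitute $z_i=\pi_i^1-\pi_i^0$ for $i\le2r+1$. We now have linear equations in the entries of $O(\nu/m)$ permutations. Add unconstrained permutations as needed, and stack them as the rows of $R$ square arrays, with $M=Rm^2=\Theta(\nu)$. Then $m^{13}\le M\le m^{20}$.

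A *shuffle* reorders the places within each row of an array. There are at least $(m!)^{2m}/m^{m^2}$ Latin squares of order $m$ [11, Chapter 17]. So a uniformly random shuffle turns any fixed array of row permutations into a Latin square with probability at least $(m!/m^m)^m\ge\exp(-m^2)$. The greedy covering algorithm therefore finds, in time $m^{O(m^2)}=2^{o(\nu)}$, a family of $2^{O(m^2)}$ shuffles that contains a successful one for every array.

Guess a member of this family for each array, and rename the entries accordingly. Finally, subtract $(m+1)/2$ from the symbols and merge the equations. The total number of guesses is $2^{O(\nu)}$. □

### 4.2. The scheduling instance

Consider an instance of Problem LATIN, scaled so that $|\alpha_0|+m\sum_e|\alpha_e|<1$. Asymptotic notation now refers to $m\to\infty$.

Each row and each column will receive a block of $m$ positions. Each cell will have two jobs, which are forced to take the same offset in the blocks of its row and of its column. Since no two jobs share a position, the offsets form Latin squares. Further jobs, called anchors, keep the cell jobs from escaping towards the end of the schedule. One more job tests the equation.

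Put
$$\mu=m^4,\quad C=M^4,\quad T=2\mu C,\quad n=4\mu T,\quad\Lambda=n^3,\quad\lambda=\Lambda^{R+M+1}.$$
Fix $B=B_0+\alpha_0$, where $B_0$ is an integer with $|B_0|\le\Lambda^R$. We construct one instance for each $B_0$.

Give row $a$ of square $g$ the *weight* $\Lambda^g(2m^2+ma)$, and column $b$ the weight $\Lambda^g(m^2+b)$. Let $v_e$ be the sum of the weights of the row and the column of $e$. Number the cells $1,\dots,M$ lexicographically, and put $v_0=0$. For $e$ in square $g$,
$$3m^2\Lambda^g\le v_e\le5m^2\Lambda^g,\qquad v_e-v_{e-1}\ge\Lambda^g.\tag{2}$$
Cut $[T+1:T+2M]$ into consecutive *blocks* of $m$ positions. Assign them, from the lowest up, to the rows and columns in order of decreasing weight.

The jobs are listed below, each with a *reference position* $\xi_j$. **Processing times are measured from the point $3\lambda$**, so a listed value $w$ stands for $3\lambda+w$.

| Jobs | Processing time | Reference position |
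|---|---|---|
| $C$ certain jobs | $\lambda$ | $1,\dots,C$ |
| $T-M-C$ certain jobs | $0$ | $C+1,\dots,T-M$ |
| anchor $i\in[1:M]$ | $[-\eta_i\Lambda^{R+i},\ \Lambda^{R+i}]$ | $T+1-i$ |
| row job $e$ of cell $e$ | $[-y_e,\ u_e]$ | center of the row's block |
| column job $e'$ of cell $e$ | $[-y_e-\beta_e,\ u_e]$ | center of the column's block |
| $n-1-T-2M$ certain jobs | $-\lambda$ | $T+2M+1,\dots,n-1$ |
| job $*$ | $[-\lambda-\lambda',\ 0]$ | $n$ |

Note that $m\le\xi_{e'}-\xi_e\le2m^2$. We set
$$u_e=v_e+y_e+\beta_e/2,\tag{3}$$
so that the midpoints of $I_e$ and $I_{e'}$ add up to $v_e$. We define $\eta_i$ by
$$(1+\eta_i)(T+\tfrac32-i)=\mu(C+1)+\mu(T+M+i)\eta_i,\tag{4}$$
which gives $\eta_i=(1+o(1))/(2\mu)$.

Let $L_e=[-y_e-\beta_e,-y_e]$. Let $s$ be the scenario in which the column jobs are long and all other uncertain jobs are short.

**Lemma 5.** *Rational numbers $y_e$, $\beta_e$ and $\lambda'$ with the following properties can be computed in polynomial time.*

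(a) *We have $0<u_1<\dots<u_M$, the intervals $L_e$ are disjoint, and $\lambda/(3\mu)\le\lambda'\le\lambda$. For $e$ in square $g$,*
$$m^2\Lambda^g/\mu\le y_e\le u_e=O(m^2\Lambda^g),\qquad 0<\beta_e\le\Lambda^g/C,$$
*and $\beta_e-\alpha_e$ is an integer that does not depend on $B_0$.*

(b) *For every $k\in[-m,m]^M$ there is a function $K_k$ compatible with $s$, equal to $N_s+1$ outside $[0,u_M]\cup\bigcup_eL_e$, whose thresholds satisfy*
$$\tau_e=\xi_e+k_e,\qquad\tau_{e'}=\xi_{e'}+k_e,\qquad\Delta_*(n-\tau_*)=B-\sum_e\beta_ek_e,$$
*and $\tau_j=\xi_j+\frac12+o(1)$ for every anchor $j$.*

**Proof.** Suppose for the moment that
$$0<u_1<\dots<u_M,\qquad 0<y_1<y_1+\beta_1<y_2<y_2+\beta_2<\cdots.\tag{5}$$
Terms with cell index 0 are taken to be zero. Then $N_s$ equals $C+M-e+1$ on $(u_{e-1},u_e)$, equals $T+e$ on $L_e$, and equals $T+e-1$ on $(-y_e,-y_{e-1}-\beta_{e-1})$.

Let $K_k$ take a constant value $p_e$ on $(u_{e-1},u_e)$, a constant value $q_e$ on $L_e$, and the value $N_s+1$ elsewhere. The required equalities for the cell jobs are equivalent to
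$$\begin{aligned}&\Delta_e(\xi_e+k_e)-\Delta_{(e-1)'}(\xi_{(e-1)'}+k_{e-1})\\&\qquad=\mu(T+e)(y_e-y_{e-1}-\beta_{e-1})+\mu p_e(u_e-u_{e-1}),\end{aligned}\tag{6}$$
$$\Delta_{e'}(\xi_{e'}+k_e)-\Delta_e(\xi_e+k_e)=\mu q_e\beta_e,\tag{7}$$
where $\Delta_e=u_e+y_e$ and $\Delta_{e'}=\Delta_e+\beta_e$.

*Choosing the intervals.* First set $k=0$, and give $p_e$ and $q_e$ the central values $C+M-e+\frac32$ and $T+e+\frac12$. Regard (3), (6), (7) as a linear system in $u,y,\beta$. Equation (7) says that
$$\beta_e=\frac{\xi_{e'}-\xi_e}{\mu q_e-\xi_{e'}}\,(u_e+y_e),\tag{8}$$
and the fraction is $O(M^{-4})$. Add equations (6) for the indices up to $e$ and equations (7) for the indices below $e$. This gives
$$T(u_e+y_e)=\mu Ty_e+\mu Cu_e+E_e,$$
where $E_e$ is a linear form in $u_i,y_i,\beta_i$ ($i\le e$) with coefficients $O(\mu M)$. Since $T=2\mu C$, this reads $u_e-2(\mu-1)y_e=E_e/(\mu C)$.

Now divide the unknowns and equations of cell $e$ by $v_e$. As $v_i\le v_e$ for $i\le e$, the system becomes a perturbation, of norm $O(M^{-2})$ in the maximum norm, of the systems
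$$u-y-\beta/2=1,\qquad u-2(\mu-1)y=0,\qquad\beta=0.$$
The inverse of this $3\times3$ matrix is bounded. Hence there is a unique solution, and it satisfies
$$\frac{y_e}{v_e}=\frac1{2\mu-3}+O(M^{-2}),\qquad\frac{u_e}{v_e}=\frac{2\mu-2}{2\mu-3}+O(M^{-2}).$$
By (2) and (8), $2\Lambda^g/n\le\beta_e\le\Lambda^g/(2C)$.

Keep $y_e$, replace $\beta_e$ by $\lceil\beta_e\rceil+\alpha_e$, and recompute $u_e$ from (3). Each number changes by less than 2. By (2) we obtain (5), the assertions of (a) about the cells, and the bounds $u_e-u_{e-1}\ge\Lambda^g/2$ and $\beta_e\ge\Lambda^g/n$.

*Compatibility.* For the final intervals and a given $k$, define $p_e$ and $q_e$ by (6) and (7). The replacement just made changes each side of these equations by $O(n)$, so it moves $p_e$ and $q_e$ by $O(n^2/\Lambda)=o(1)$. The vector $k$ moves $p_e$ by $O(m^3/\mu)=o(1)$, and moves $q_e$ by exactly $k_e/\mu$. Thus both remain within $o(1)$ of their central values, and $K_k$ is compatible with $s$.

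*Anchors.* On the interval of anchor $i$, $K_k$ equals $C+1$ to the right of 0 and $T+M+i$ to the left, except on a set of length $O(m^2\Lambda^{R+i-1})$. So (4) gives its threshold as $T+\frac32-i+o(1)$.

*Job $*$.* We have $K_0=n$ on $(-\lambda-\lambda',-\lambda)$ and $K_0\le2T$ on $(-\lambda,0)$. Define $\lambda'$ by
$$(\mu-1)n\lambda'=n\lambda-\mu\int_{-\lambda}^0K_0(t)\,dt-B.$$
Then $\lambda/(3\mu)\le\lambda'\le\lambda$ and $\Delta_*(n-\tau_*(K_0))=B$. Passing from $K_0$ to $K_k$ adds $\sum_e\beta_ek_e$ to $\mu\int_{I_*}K$. □

### 4.3. Correctness of the reduction

Let $s'$ be the scenario in which the row jobs and job $*$ are long, and all other uncertain jobs are short. Then $N_{s'}=N_s+1$ on $I_*\setminus\bigcup_eL_e$, and $N_{s'}=N_s$ elsewhere. So every $K_k$ is compatible with $s'$ too, and $\rho=0$ when Lemma 1 is applied to $s$, $K_k$ and $\sigma=s'$. In particular, $f(s',\xi)-f(s,\xi)=B$. Put
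$$V=\tfrac12\big(f(s,\xi)+f(s',\xi)\big).$$
The actual processing times lie in $[\lambda,4\lambda]$, $\sum_j\xi_j=\phi(n)$, and $\mu>4$. Hence $V<0$.

**Lemma 6.** *Some permutation $X$ satisfies $G(X)\le V$ if and only if there are $R$ Latin squares with $\sum_e\beta_ek_e=B$.*

**Proof.** For a permutation $X$, put $\delta_j=x_j-\xi_j$. Since $\sum_j\delta_j=0$, every scenario $\sigma$ satisfies
$$f(\sigma,X)=f(\sigma,\xi)+\sum_jw_j^\sigma\delta_j,\tag{9}$$
where the $w_j^\sigma$ may be taken as listed in the table.

Call a square *regular* if each of its jobs lies in its own block and $\delta_e=\delta_{e'}$ for each of its cells. The common offsets $k_e$ then form a Latin square. A regular square contributes $\sum_ev_ek_e$ to the average of the sums in (9) for $s$ and $s'$. This is zero, because $v_e$ is a row weight plus a column weight.

Given Latin squares with $\sum_e\beta_ek_e=B$, put $\delta_e=\delta_{e'}=k_e$, and put $\delta_j=0$ for all other jobs. This defines a permutation $X$. By Lemma 5(b), $K_k$ satisfies (1) for $s$, so $G(X)=f(s,X)$. The numbers $f(s,X)$ and $f(s',X)$ have average $V$. By Lemma 1 with $K_k$,
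$$f(s',X)-f(s,X)=B-\sum_e\beta_ek_e=0.\tag{10}$$
Hence $G(X)=V$.

Conversely, suppose that $G(X)\le V$. Assign *level* $g$ to the jobs of square $g$, and level $R+i$ to anchor $i$. Assign level $R+M+1$ to job $*$ and to the certain jobs with times $\pm\lambda$. The jobs with time 0 contribute nothing to (9). The jobs of levels below $h$ contribute $O(Mnm^2\Lambda^{h-1})=O(\Lambda^h/n)$. For $h>R$ we also have $|B|=O(\Lambda^h/n)$. We proceed from the top level down.

*The top level.* Let $P$ be the set of certain jobs with time $\lambda$. Let $Q$ consist of job $*$ and the certain jobs with time $-\lambda$. Under $s$, the top level contributes
$$\lambda\sum_{j\in P}\delta_j+\lambda\sum_{j\in Q}(-\delta_j)+\lambda'(-\delta_*).$$
Each of the three terms is nonnegative, and is at least $\lambda/(3\mu)$ if it is nonzero. Since $f(s,X)\le V$, all three vanish. The top level then contributes zero to (9) under every scenario.

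*The anchors.* Let $j$ be the anchor of level $h$, and suppose that all higher anchors are in their reference positions. If $\delta_j<0$, it contributes at least $\Lambda^h/(3\mu)$ under $s$, so $f(s,X)>V$.

If $\delta_j>0$, obtain $\sigma$ from $s$ by making $j$ long, and apply Lemma 1 with $K_0$. Here $\rho$ vanishes outside a set of length $O(m^2\Lambda^R)$, so $f(\sigma,\xi)=f(s,\xi)-(\frac12+o(1))\Lambda^h$. But $j$ now contributes at least $\Lambda^h$ to (9), so $f(\sigma,X)>V$. Hence $\delta_j=0$.

*The squares.* Suppose that all squares above $g$ are regular. Choose an endpoint $w_j$ of $I_j$ for each job of square $g$. Obtain $\sigma$ and $\sigma'$ from $s$ and $s'$ by giving these jobs the chosen values.

These jobs have $\tau_j(K_0)=\xi_j$. So Lemma 1 gives $f(\sigma,\xi)\ge f(s,\xi)-\mu\int(N_\sigma-N_s)^2$, and likewise for $\sigma'$ and $s'$. Average (9) over $\sigma$ and $\sigma'$. The higher levels contribute zero, and we get
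$$\sum_{j\text{ of level }g}w_j\delta_j\le\frac\mu2\int\Big[(N_\sigma-N_s)^2+(N_{\sigma'}-N_{s'})^2\Big]dt+O(\Lambda^g/n).\tag{11}$$

First, make $j$ long exactly when $\delta_j>0$. The left side of (11) is at least $(m^2\Lambda^g/\mu)\sum|\delta_j|$. The integrand is $O(m^4)$ and is supported on a set of length $O(m^2\Lambda^g)$. Hence
$$\sum_{j\text{ of level }g}|\delta_j|=O(\mu^2m^4)=O(m^{12})<M.\tag{12}$$
Thus all these jobs have $x_j>T-M$. The positions from $T-M+1$ up to the blocks of square $g$ are occupied by the anchors and the higher squares. Therefore no job of square $g$ lies below the first position of these blocks.

Next, make exactly one job of each cell long. The integrand in (11) is then at most 2, and vanishes outside the intervals $L_e$ of square $g$. So the right side is $o(\Lambda^g)$.

The two choices of $(w_e,w_{e'})$ differ by at most $\beta_e$ in each coordinate from
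$$(v_e+y_e,\,-y_e)\qquad\text{and}\qquad(-y_e,\,v_e+y_e).$$
By (12), these differences affect the left side by at most $M\Lambda^g/C=o(\Lambda^g)$. Taking convex combinations, we obtain
$$\sum_{e\text{ in square }g}(\omega_e\delta_e+\omega_e'\delta_{e'})\le o(\Lambda^g)\quad\text{whenever }\omega_e,\omega_e'\ge0,\ \ \omega_e+\omega_e'=v_e.\tag{13}$$

Let $\omega_e$ and $\omega_e'$ be the weights of the row and the column of $e$. The left side of (13) is then an integer multiple of $\Lambda^g$. The weights are positive and distinct, and heavier rows and columns have lower blocks. By the rearrangement inequality and the lower bound on the positions, the left side is nonnegative, and is zero only if every job lies in its own block. Hence it is zero, and every job does.

Now transfer $\Lambda^g$ between $\omega_e$ and $\omega_e'$, in either direction, for a single cell $e$. Then (13) gives $|\delta_e-\delta_{e'}|=o(1)$, so $\delta_e=\delta_{e'}$. Thus square $g$ is regular.

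*The equation.* All squares are regular, so $f(s,X)$ and $f(s',X)$ have average $V$. Neither exceeds $V$, so they are equal. As in (10), their difference is $B-\sum_e\beta_ek_e$. □

**Proof of Theorem 5.** By the scaling of the $\alpha$'s, the equation $\sum\beta_ek_e=B$ is equivalent to the pair
$$\sum(\beta_e-\alpha_e)k_e=B_0,\qquad\sum\alpha_ek_e=\alpha_0 .$$
The first sum is an integer of absolute value at most $\Lambda^R$. So the instance of Problem LATIN is solvable if and only if $\min_XG(X)\le V$ for some $B_0$. The number of values of $B_0$ is $2\Lambda^R+1=2^{O(R\log M)}=2^{O(M)}$.

It remains to move the bound $V$ to zero. Give $\mu+1$ of the certain jobs with time $\lambda$ the interval $[\lambda,\lambda+|V|]$. No other interval extends beyond $\lambda$, so $G(X)$ increases by
$$|V|\max_U\Big(\sum_{j\in U}x_j-\mu\phi(|U|)\Big),$$
where $U$ ranges over the subsets of these $\mu+1$ jobs. The maximum is at least 1, because one of the jobs has $x_j\ge\mu+1$. It equals 1 if they occupy positions $1,\dots,\mu+1$, as we may arrange in the permutation constructed in Lemma 6.

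Hence the new instance has $z^*\le\mu$ if and only if the old one has $\min_XG(X)\le V$. It has $d=3M+\mu+2=O(\nu)$, $n\le M^5$, and numbers of polynomial length. Together with Lemma 4, this proves the first assertion.

For the second, add $2^d$ certain jobs with time $-2\lambda$ before the last step. They are never longer than any other job, so we may schedule them first. They then add the same constant $c$ to $F(\sigma,X)$ and to $F^*(\sigma)$ for every $\sigma$. Use $V-(\mu-1)c$ in place of $V$. □

### 4.4. Consequences

To relate Problem SUM to satisfiability, we group the variables, as is usual in such reductions [4], and pack several comparisons into one equation by Chinese remaindering.

**Lemma 7.** *3-SAT with $\gamma$ clauses reduces in polynomial time to Problem SUM with $\nu=O(\gamma\log\log\gamma/\log\gamma)$.*

**Proof.** By the standard linear-size transformation, assume that each variable occurs at most three times and each clause has at most three literals. Let $h=\lfloor\varepsilon\log\gamma/\log\log\gamma\rfloor$ for a small constant $\varepsilon>0$. Split the variables, and separately the clauses, into groups of size at most $h$, using $\nu_0=O(\gamma/h)$ groups in all.

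The occurrences of variables in clauses are the edges of a bipartite multigraph on the groups, with degrees at most $3h$. By König's theorem, its edges can be properly colored with the first $3h$ primes. Their product is $q=h^{O(h)}$.

Give group $i$ an unknown $z_i\in[0:q-1]$. For an incident edge of color $p$, read $z_i\bmod p$ as the truth value of the corresponding variable. Let $A_i$ be the set of values for which all these residues lie in $\{0,1\}$ and, in addition:

- for a group of variables, they agree on the occurrences of each variable;
- for a group of clauses, they satisfy every clause of the group.

The formula is satisfiable if and only if there are $z_i\in A_i$ with $z_i\equiv z_{i'}\pmod p$ for every edge $ii'$ of color $p$.

Each color class is a matching. So the edges can be split into $\nu_0$ bundles, each containing every color at most once. The congruences of a bundle hold if and only if
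$$\sum(q/p)(z_i-z_{i'})=q(\zeta-3hq)$$
for an integer $\zeta$, where the sum is over the edges of the bundle. Such an integer necessarily lies in $[0:Q-1]$, where $Q=6hq+1$.

The set $A_i$ is determined by the type of the group and by the member and sign that each color represents. So there are only $h^{O(h)}$ distinct sets; call them $A^1,A^2,\dots$. Let
$$D=[0:Q-1]\cup\bigcup_\kappa(\kappa Q+A^\kappa).$$
The condition $z\in A^\kappa$ is expressed by $z,z',z''\in D$, $z+z'=Q-1$ and $z''=z+\kappa Q$. Merge all the equations, and pad so that $\nu=\Theta(\gamma/h)$. For small $\varepsilon$ we have $\max D=h^{O(h)}\le\nu^{1/20}$. □

Combining Theorem 5 and Lemma 7, we obtain

**Theorem 6.** (a) *If Problem RELROB can be solved in $O^*(2^{o(d\log d)})$ time, then Problem SUM can be solved in $O^*(2^{o(\nu\log\nu)})$ time.*

(b) *If Problem RELROB is polynomially solvable for $d\le\log_2n$, in particular if it can be solved in $O^*(2^{O(d)})$ time, then Problem SUM can be solved in $O^*(2^{O(\nu)})$ time, and 3-SAT with $\gamma$ clauses in $2^{O(\gamma\log\log\gamma/\log\gamma)}$ time.*

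(c) *If Problem RELROB can be solved in $O^*(2^{o(d\log d/\log\log d)})$ time, then 3-SAT with $\gamma$ clauses can be solved in $2^{o(\gamma)}$ time.*

## 5. Some concluding remarks

### 5.1. The source of the difficulty

A worst-case scenario locates each threshold only to within $\mu$ positions. For absolute regret this leaves one bit per uncertain job. For relative regret it leaves about $\log z^*$ bits, and Section 4 shows that a constant fraction of them can carry information.

The certain jobs are essential to this. If there are only $O(d)$ of them, Theorem 3 solves Problem RELROB in $O^*(2^{O(d)})$ time.

### 5.2. Limits of the lower bounds

The separation of the two criteria is conditional. It holds if Problem SUM has no $O^*(2^{O(\nu)})$ algorithm, or if 3-SAT has no algorithm as fast as the one in Theorem 6(b). The exponent $d\log d$ of Theorem 2 is tight relative to Problem SUM, but relative to 3-SAT a factor $\log\log d$ remains.

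Our reductions also use exponentially large processing times. They do not exclude an $O^*(2^{O(d)})$ algorithm for Problem RELROB with data encoded in unary.
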